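\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}

\newcommand{\D}{\Diamond}
\newcommand{\B}{\Box}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\eq}{\leftrightarrow}
\renewcommand{\phi}{\varphi}
\newcommand{\sub}{\subseteq}
\newcommand{\tup}[1]{{\langle #1 \rangle}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\LHS}{\mathsf{LHS}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\md}{\models}
\newcommand{\TM}{\mathbb{T}}
\newcommand{\word}[1]{\mathsf{#1}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\dwn}{\mathrm{down}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\link}{\frown}

\begin{document}
\title{Logic of the Hide and Seek Game: A Decidability Dichotomy for Hereditary Sets of Move Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LHS: A Decidability Dichotomy}
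\institute{~}
\maketitle

\begin{abstract}
The logic $\LHS$ of the hide and seek game has one modality for each of two players and a constant saying that they meet. Chen and Li proved that it is undecidable with a single relation, using modal depth ten and unboundedly many variables. We sharpen this to a dichotomy. Nested modalities spell words over a two-letter alphabet, and we consider all fragments given by a number of variables (the same for both players) and a set of such words closed under deleting letters. Satisfiability for such a fragment is undecidable exactly when the set contains a word of length four whose first two letters differ, and there are infinitely many variables or infinitely many words. The same holds for finite satisfiability. In particular, with unrestricted variables, depth three is decidable and depth four is not. With no variables at all, $\LHS$ is undecidable even if one of the two modalities is never nested. Over undirected graphs, we prove the dichotomy for unrestricted variables, and undecidability of the full variable-free language.
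\end{abstract}

\section{Introduction}\label{sec:intro}

The logic $\LHS$ was suggested by van Benthem and Liu \cite{vBL} and developed by Li, Ghosh, Liu and Tu \cite{Li2021,Li2023}. It describes a game in which two players move along the edges of one graph, and Seeker wins on reaching the vertex occupied by Hider. A formula is evaluated at a pair of vertices. A white modality moves the first vertex, a black modality moves the second, and a constant $I$ is true when the two coincide.

Satisfiability for $\LHS$ was shown to be undecidable for several relations in \cite{Li2021,Li2023}. Chen and Li \cite[Theorem 1]{CL} proved that a single relation suffices, and they also showed that removing $I$ restores decidability. Equality has a similar effect on the product logic $\mathsf{K\times K}$ \cite{HKK}. But $I$ is the winning condition of the game, so it is natural to keep it and restrict other resources. The formulas of Chen and Li have modal depth ten, nest each modality five times, and contain unboundedly many variables.

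In this work, we determine how much of this is needed. We restrict the number of variables and the sequences of white and black moves that a formula may make, assuming that the permitted sequences are closed under deleting moves. Theorem \ref{thm:main} classifies all the resulting fragments (Section \ref{sec:basics}). Leaving aside fragments with finitely many variables and bounded depth, the criterion is this: \emph{once both players have moved, one further move is harmless, and any two further moves cause undecidability}.

For undecidability, we give for each minimal sequence of moves a fixed variable-free formula of depth four, over whose models ordinary modal formulas can describe computations (Section \ref{sec:undec}). For decidability, we translate into two-variable logic with counting (Section \ref{sec:dec}). We then treat undirected graphs (Section \ref{sec:undirected}), and close with related work and open questions (Section \ref{sec:conclusion}).

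\section{Basics of $\LHS$ and Its Fragments}\label{sec:basics}

We use the language and semantics of \cite{CL}.

\begin{definition}
The language $\L$ is generated by
\[
\phi ::= p^l_i \mid p^r_i \mid I \mid \neg\phi \mid \phi\wedge\phi \mid \B\phi \mid \bb\phi \qquad (i\in\mathbb{N}).
\]
A \emph{model} $\M=(W,R,V)$ consists of a non-empty set $W$, one relation $R\sub W\times W$, and a map $V$ from variables to subsets of $W$. Put $R(s)=\{u:Rsu\}$. Truth at a pair of states has the usual Boolean clauses, together with:
\begin{center}
\begin{tabular}{r@{\quad$\Leftrightarrow$\quad}l}
$\M,s,t\md p^l_i$ & $s\in V(p^l_i)$\\
$\M,s,t\md p^r_i$ & $t\in V(p^r_i)$\\
$\M,s,t\md I$ & $s=t$\\
$\M,s,t\md\B\phi$ & $\M,u,t\md\phi$ for all $u\in R(s)$\\
$\M,s,t\md\bb\phi$ & $\M,s,u\md\phi$ for all $u\in R(t)$.
\end{tabular}
\end{center}
\end{definition}

The duals of $\B$ and $\bb$ are $\D$ and $\bd$, and $\bot$ abbreviates $I\wedge\neg I$. We say that $s$ \emph{sees} $u$ if $Rsu$. At a pair $\tup{x,y}$, the formula $\D I$ says that $x$ sees $y$, and $\bd I$ says that $y$ sees $x$. The \emph{mirror image} of a formula exchanges $\B$ with $\bb$ and $p^l_i$ with $p^r_i$. Taking mirror images preserves satisfiability on every frame.

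\begin{definition}
The \emph{move patterns} of a formula are words over $\{\word{w},\word{b}\}$. An atom has only the empty pattern $\varepsilon$, and
\begin{align*}
\pat(\neg\phi)&=\pat(\phi), & \pat(\phi\wedge\psi)&=\pat(\phi)\cup\pat(\psi),\\
\pat(\B\phi)&=\{\word{w}\pi:\pi\in\pat(\phi)\}, & \pat(\bb\phi)&=\{\word{b}\pi:\pi\in\pat(\phi)\}.
\end{align*}
A \emph{subword} of $\pi$ results from deleting any letters of $\pi$, and ${\downarrow}\pi$ is the set of subwords of $\pi$. A non-empty set $\Pi$ of words is \emph{hereditary} if it is closed under subwords. For $0\le k\le\omega$, the fragment $\L_k(\Pi)$ consists of the formulas $\phi$ with $\pat(\phi)\sub\Pi$ whose variables are among $p^l_i,p^r_i$ for $i<k$. A word is \emph{critical} if it has length four and its first two letters differ.
\end{definition}

Call a fragment \emph{inseparable} if its unsatisfiable formulas and its finitely satisfiable formulas form an effectively inseparable pair of sets. Both sets are recursively enumerable, the first by the first-order translation of $\LHS$ \cite{Li2023}.\footnote{Membership in a hereditary set is decidable, since by Higman's lemma such a set is given by finitely many forbidden subwords.} Disjoint, effectively inseparable, recursively enumerable sets are $\Sigma^0_1$-complete \cite{Rogers}. So for an inseparable fragment, satisfiability is $\Pi^0_1$-complete and finite satisfiability is $\Sigma^0_1$-complete.

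\begin{theorem}\label{thm:main}
Let $0\le k\le\omega$ and let $\Pi$ be hereditary. If $\Pi$ contains a critical word and at least one of $k$ and $\Pi$ is infinite, then $\L_k(\Pi)$ is inseparable. In all other cases, satisfiability and finite satisfiability for $\L_k(\Pi)$ are decidable.
\end{theorem}

The proof occupies Sections \ref{sec:undec} and \ref{sec:dec}. Counting the letters of the critical words gives the following thresholds.

\begin{corollary}
The following hold for both satisfiability and finite satisfiability.
\begin{enumerate}
\item With unrestricted variables, the fragment of modal depth at most $d$ is decidable if and only if $d\le3$.
\item Let $k,m,n\le\omega$. Allow $k$ variables for each player, and allow $\B$ and $\bb$ to be nested at most $m$ and $n$ times, respectively. For $k=\omega$, this fragment is undecidable if and only if $m,n\ge1$ and $m+n\ge4$. For finite $k$, including $k=0$, it is undecidable if and only if $m,n\ge1$ and $\omega\in\{m,n\}$.
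\end{enumerate}
\end{corollary}

A \emph{basic formula} is a formula $\psi$ of ordinary modal logic, built from $\bot$ and variables $p_i$ with $\neg,\wedge,\B$, and evaluated at single states. Let $\psi^{\word w}\in\L$ result from replacing each $p_i$ by $p^l_i$, and let $\psi^{\word b}$ be its mirror image. At a pair $\tup{s,s}$, these two formulas say that $\psi$ holds at $s$ under the valuation of the left and of the right variables, respectively.

\section{Undecidability of Fragments with a Critical Word}\label{sec:undec}

By a \emph{machine} we mean a deterministic Turing machine started on a blank tape, with an accepting and a rejecting halting state, both different from the initial state. A formula \emph{tests} a machine $\TM$ if it is finitely satisfiable in case $\TM$ accepts, and unsatisfiable in case $\TM$ rejects. The accepting and the rejecting machines are effectively inseparable \cite{Rogers}. Hence a fragment is inseparable whenever one can compute, from each machine, a formula of the fragment that tests it. This is the classical way of treating finite and arbitrary models together \cite{BGG}.

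\begin{theorem}\label{thm:undec}
For each critical word $\pi$ there is a formula $\gamma_\pi\in\L_0({\downarrow}\pi)$ with the following property. From a machine $\TM$ one can compute a variable-free basic formula $\psi$ and a formula $\psi'\in\L_\omega({\downarrow}\pi)$ such that each of
\[
\gamma_\pi\wedge\psi^{\word w},\qquad \gamma_\pi\wedge\psi^{\word b},\qquad \gamma_\pi\wedge\psi'
\]
tests $\TM$.
\end{theorem}

This gives the first half of Theorem \ref{thm:main}. If $k=\omega$, use the third formula. If $\Pi$ is infinite, it contains all the words $\word w^n$ or all the words $\word b^n$, so one of the first two formulas can be used.

By taking mirror images, we may assume that $\pi$ starts with $\word{wb}$. Each $\gamma_\pi$ will have $I$ as a conjunct, so it is a condition on a frame $(W,R)$ with one distinguished state $s$. We write $B=R(s)$. The first white move and the first black move then act as quantifiers over $B$; this is the spy point technique of \cite{BS}, also used in \cite{HKK,CL}. We first describe the combinatorial object that our formulas will force, and then give two constructions, each covering two words.

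\subsection{Tiles and Threads}

Fix a machine $\TM$. The following form of its space-time diagram is folklore. A proof is given in Appendix A.

\begin{proposition}\label{prop:array}
From $\TM$ one can compute a finite set $Q$, a symbol $\#\notin Q$, disjoint sets $Q_+,Q_-\sub Q$ and a function $F:(Q\cup\{\#\})^2\to Q$ as follows. For $i,j\in\mathbb{N}$ put
\[
a(-1,j)=a(i,-1)=\#,\qquad a(i,j)=F(a(i-1,j),a(i,j-1)).
\]
Then $a(0,0)\notin Q_+\cup Q_-$; some value of $a$ is in $Q_+$ iff $\TM$ accepts; and some value of $a$ is in $Q_-$ iff $\TM$ rejects.
\end{proposition}

Consider triples $c=(\pos(c),\lft(c),\dwn(c))\in\mathbb{Z}_4^2\times(Q\cup\{\#\})^2$, and put $\out(c)=F(\lft(c),\dwn(c))$. Such a triple is a \emph{tile} if $\out(c)\notin Q_-$, and a \emph{final} tile if $\out(c)\in Q_+$. Each \emph{cell} $P=(i,j)\in\mathbb{N}^2$ carries the triple
\[
\tau(P)=(P\bmod 4,\ a(i-1,j),\ a(i,j-1)).
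\]
In particular, $c_*=\tau(0,0)$ is a non-final tile.

Let $\Delta=\{\pm(1,0),\pm(0,1),\pm(1,-1)\}$. Two cells are \emph{adjacent} if their difference is in $\Delta$. Two tiles are \emph{adjacent} if their positions differ by an element of $\Delta$ modulo $4$; such tiles are distinct. Comparing coordinates gives:
\begin{itemize}
\item[$(*)$] If a sum of two elements of $\Delta\cup\{0\}$ is congruent modulo $4$ to an element of $\Delta\cup\{0\}$, then it equals that element.
\end{itemize}
Tiles $c,d$ \emph{match} if they are adjacent and the following conditions hold, also with $c$ and $d$ interchanged:
\begin{itemize}
\item[$\bullet$] if $\pos(d)=\pos(c)+(1,0)$, then $\lft(d)=\out(c)$, and $\dwn(d)=\#$ iff $\dwn(c)=\#$;
\item[$\bullet$] if $\pos(d)=\pos(c)+(0,1)$, then $\dwn(d)=\out(c)$, and $\lft(d)=\#$ iff $\lft(c)=\#$.
\end{itemize}

Next we enumerate the cells. If the coordinate sum of $\pos(c)$ is even, let $\step(c)$ be $(1,0)$ when $\dwn(c)=\#$, and $(1,-1)$ otherwise. If the sum is odd, let $\step(c)$ be $(0,1)$ when $\lft(c)=\#$, and $(-1,1)$ otherwise. The sequence given by $P_0=(0,0)$ and $P_{n+1}=P_n+\step(\tau(P_n))$ is the zigzag
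\[
(0,0),\ (1,0),\ (0,1),\ (0,2),\ (1,1),\ (2,0),\ (3,0),\ \dots
\]
It lists each cell once, traversing the \emph{diagonals} $i+j=0,1,2,\dots$ in alternating directions. A tile $d$ \emph{follows} $c$ if $\pos(d)=\pos(c)+\step(c)$. An ordered pair $(c,d)$ of tiles is \emph{active} if $c$ is not final, $c$ and $d$ are adjacent, and $d$ does not follow $c$.

\begin{definition}
A \emph{thread} is a sequence $c_0,c_1,\dots$ of tiles, either infinite without final tiles or ending at its first final tile, together with a relation $m\link n$ between indices $m<n$, such that:
\begin{itemize}
\item[] {\rm(Th1)} $c_0=c_*$, and for each index $n>0$, $c_n$ follows $c_{n-1}$ and $(n-1)\link n$;
\item[] {\rm(Th2)} if $m\link n$, then $c_m$ and $c_n$ match;
\item[] {\rm(Th3)} if $m<n-1$, the pair $(c_m,c_n)$ is active, and $m\link(n-1)$ or $(m+1)\link n$, then $m\link n$.
\end{itemize}
\end{definition}

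\begin{lemma}\label{lem:thread}
If $\TM$ rejects, then there is no thread.
\end{lemma}

\begin{proof}
Given a thread, we show by induction on $n$ that $c_n=\tau(P_n)$, and that $m\link n$ whenever $P_m$ is adjacent to $P_n$ and lies on the preceding diagonal. For $n=0$ this is (Th1).

Let $n>0$. By (Th1), $\pos(c_n)=P_n\bmod4$. If $m<n-1$ and $P_m$ is adjacent to $P_n$, then $(c_m,c_n)$ is active. Indeed, $c_m$ is not final, the two tiles are adjacent, and if $c_n$ followed $c_m$, then $(*)$ would give $P_n=P_{m+1}$.

Let $P_t$ be the first cell on the diagonal of $P_n$, and write $n=t+r$. The cells of the preceding diagonal adjacent to $P_n$ are $P_{t-r}$, unless $P_n$ is first on its diagonal, and $P_{t-r-1}$, unless $P_n$ is last on it. If $r=0$, then $(t-1)\link n$ by (Th1). If $r>0$, the induction hypothesis gives $(t-r)\link(n-1)$, so $(t-r)\link n$ by (Th3). If moreover $P_n$ is not last, another use of (Th3) gives $(t-r-1)\link n$.

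Write $P_n=(i,j)$. If $i>0$, then $c_n$ matches $\tau(i-1,j)$ by (Th2). Hence $\lft(c_n)=a(i-1,j)$, and $\dwn(c_n)=\#$ in case $j=0$. Likewise, if $j>0$, then $\dwn(c_n)=a(i,j-1)$, and $\lft(c_n)=\#$ in case $i=0$. Thus $c_n=\tau(P_n)$, and the induction is complete.

If $\TM$ rejects, no $\tau(P)$ is final, so the thread is infinite. Then every $\tau(P)$ is a tile, although some value of $a$ lies in $Q_-$. This is a contradiction.\qed
\end{proof}

Whenever $\TM$ accepts, we use the following notation. Put $c_n=\tau(P_n)$, and let $N\ge1$ be least such that $c_N$ is final. Indices range over $0,\dots,N$, and $m\sim n$ means that $P_m$ and $P_n$ are adjacent. Note that $n\sim n+1$, and that $m\sim n$ implies that $c_m$ and $c_n$ match.

To avoid variables, we use the familiar coding by distances to a dead end (cf.\ \cite{CR,Hoffmann}). Number all tiles $c$ and all ordered pairs $cd$ of tiles by distinct integers $1,\dots,K$, and identify them with their numbers. Define basic formulas
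\[
\mu_0=\B\bot,\qquad \mu_{i+1}=\D\top\wedge\B\mu_i,\qquad \chi_c=\D\mu_0\wedge\D\mu_c.
\]
The finite frames built in this section contain \emph{markers} $o_0,\dots,o_K$, with $R(o_0)=\emptyset$ and $R(o_{i+1})=\{o_i\}$. Every other state in them starts an infinite path. Hence, for $i\le K$, the formula $\mu_i$ holds there exactly at $o_i$.

\subsection{The Words $\word{wbww}$ and $\word{wbbb}$}

Here we impose transitivity with exceptions, where every exception leaves a trace that a basic formula can forbid. Write $Gxy$ if $x$ has a successor whose only successor is $y$. This relation is defined by $\theta=\D(\D I\wedge\B I)$, and its converse by $\bar\theta=\bd(\bd I\wedge\bb I)$.

\medskip
\noindent\textbf{Group A (Frame requirements):}
\begin{align*}
\gamma_{\word{wbww}}&=I\wedge\B\bd(\D I\wedge\theta)\wedge\B\bb(\D\D I\to\D I\vee\theta),\\
\gamma_{\word{wbbb}}&=I\wedge\B\bd(\bd I\wedge\bar\theta)\wedge\B\bb(\bd\bd I\to\bd I\vee\bar\theta).
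\end{align*}
In both cases $\gamma_\pi\in\L_0({\downarrow}\pi)$. Let $(E,H)$ be $(R,G)$ for $\pi=\word{wbww}$, and $(R^{-1},G^{-1})$ for $\pi=\word{wbbb}$. Then $\gamma_\pi$ holds at $\tup{s,s}$ exactly when:
\begin{itemize}
\item[] (A1) for each $x\in B$ there is $y\in B$ with $Exy$ and $Hxy$;
\item[] (A2) if $x,y\in B$, $z\in W$, $Exz$ and $Ezy$, then $Exy$ or $Hxy$.
\end{itemize}

\noindent\textbf{Group B (Tile requirements):} Put $g_c=\D(\D\top\wedge\B\chi_c)$. The basic formula $\psi$ is the conjunction of:
\begin{itemize}
\item[] (B1) $\D\chi_{c_*}\wedge\B\bigvee_c\chi_c$;
\item[] (B2) $\B\neg(\chi_c\wedge\D\chi_d)$, for all $c,d$ that do not match;
\item[] (B3) for each active $(c,d)$, the formula $\B\neg(\chi_c\wedge g_d)$ if $\pi=\word{wbww}$, and the formula $\B\neg(\chi_d\wedge g_c)$ if $\pi=\word{wbbb}$.
\end{itemize}
Let $\hat\psi$ be defined in the same way, with a variable $p_c$ in place of each $\chi_c$. In statements about $\hat\psi$, we read $\chi_c$ as $p_c$.

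\begin{lemma}\label{lem:A1}
If $\TM$ accepts, there is a finite frame with a state $s$ such that $\gamma_\pi$ holds at $\tup{s,s}$, and $\psi$ and $\hat\psi$ hold at $s$ under some valuation.
\end{lemma}

\begin{proof}
Take the markers, a state $s$, and states $x_n,f_n$ for $n\le N$. Let $R(s)=\{x_0,\dots,x_N\}$ and $R(f_n)=\{x_n\}$. Let $x_n$ see $o_0$, $o_{c_n}$ and all $x_m$ with $m\sim n$. Finally, whenever $(c_m,c_n)$ is not active, let $x_m$ see $f_n$ if $\pi=\word{wbww}$, and let $x_n$ see $f_m$ if $\pi=\word{wbbb}$.

Then $\chi_c$ holds exactly at the $x_n$ with $c_n=c$, and we give $p_c$ the same extension. Also, $Ex_mx_n$ holds iff $m\sim n$, and $Hx_mx_n$ holds iff $(c_m,c_n)$ is not active.

For (A1) at $x_n$, take $y=x_{n+1}$ if $n<N$, and $y=x_{N-1}$ if $n=N$. For (A2), suppose $Ex_mz$ and $Ezx_n$. Then $z$ is some $f_j$ or some $x_j$. In the first case $Hx_mx_n$. In the second, $m\sim j\sim n$. If $Hx_mx_n$ fails, then $(c_m,c_n)$ is active, so $m\sim n$ by $(*)$.

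The formulas (B1) and (B2) hold by construction. A successor of $x_m$ that satisfies $\D\top\wedge\B\chi_d$ must be some $f_n$ with $c_n=d$. So (B3) holds by the choice of the edges into the states $f_n$.\qed
\end{proof}

\begin{lemma}\label{lem:A2}
If $\gamma_\pi$ holds at $\tup{s,s}$, and $\psi$ or $\hat\psi$ holds at $s$, then there is a thread.
\end{lemma}

\begin{proof}
Suppose $x,y\in B$ satisfy $\chi_c$ and $\chi_d$, respectively. By (B2), $Exy$ implies that $c$ and $d$ match. By (B3), $Hxy$ implies that $(c,d)$ is not active. So if both hold and $c$ is not final, then $d$ follows $c$.

By (B1) and (A1), we can therefore choose tiles $c_0=c_*,c_1,\dots$ and states $x_n\in B$ satisfying $\chi_{c_n}$, such that $Ex_nx_{n+1}$ and $c_{n+1}$ follows $c_n$. We stop if a final tile appears. For $m<n$, put $m\link n$ iff $Ex_mx_n$. Then (Th1) and (Th2) hold. Under the hypotheses of (Th3), condition (A2) gives $Ex_mx_n$ or $Hx_mx_n$. The latter is excluded because $(c_m,c_n)$ is active.\qed
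\end{proof}

The formula $\hat\psi$ has depth three. Let $\psi'=\hat\psi^{\word w}$ for $\pi=\word{wbww}$, and $\psi'=\hat\psi^{\word b}$ for $\pi=\word{wbbb}$. Then $\psi'\in\L_\omega({\downarrow}\pi)$, and Lemmas \ref{lem:thread}--\ref{lem:A2} prove Theorem \ref{thm:undec} for these two words.

\subsection{The Words $\word{wbwb}$ and $\word{wbbw}$}

With these words, each player has just one move left after $x,y\in B$ are chosen. So we cannot follow a path of length two from $x$ to $y$, but we can compare $R(x)$ with $R(y)$. We will represent each index of a thread by a small block of states, which any other state of $B$ sees either entirely or not at all. An edge into one block is then passed on to the next by an inclusion of successor sets.

Write $x\bowtie y$ if $R(x)\cap R(y)\ne\emptyset$. This relation is defined by $\kappa$, where $\kappa=\D\bd I$ for $\pi=\word{wbwb}$, and $\kappa=\bd\D I$ for $\pi=\word{wbbw}$. A state $h\in B$ is a \emph{hub} if it has at least two successors and none of them sees $h$.

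\medskip
\noindent\textbf{Group C (Frame requirements):} The formula $\gamma_\pi$ is the conjunction of the four formulas listed for $\pi$:
\[
\begin{array}{l@{\quad}l@{\qquad}l}
 & \pi=\word{wbwb} & \pi=\word{wbbw}\\[1mm]
\mathrm{(C1)} & I\wedge\B\B\bd I & I\wedge\bb\bb\D I\\
\mathrm{(C2)} & \B\bb((\D\top\eq\bd\top)\wedge\B\bb I\to I) & \B\bb((\D\top\eq\bd\top)\wedge\bb\B I\to I)\\
\mathrm{(C3)} & \B\bb(\bd I\wedge\kappa\to\D I\vee\B\bd I) & \B\bb(\D I\wedge\kappa\to\bd I\vee\bb\D I)\\
\mathrm{(C4)} & \multicolumn{2}{@{}l}{\B\bigl(\bb(\D\neg I\wedge\neg(\D I\wedge\bd I))\to\bb(I\vee(\bd I\eq\kappa))\bigr)\quad\text{for both words.}}
\end{array}
\]
Apart from prefixes of $\pi$, the patterns that occur are $\word{wbb}$ and $\word{wwb}$ for the first word, and $\word{wbw}$ and $\word{bbw}$ for the second. So $\gamma_\pi\in\L_0({\downarrow}\pi)$. In both cases, $\gamma_\pi$ holds at $\tup{s,s}$ exactly when:
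\begin{itemize}
\item[] (C1) all successors of states in $B$ are in $B$;
\item[] (C2) if $x,y\in B$, $R(x)=R(y)$ and $|R(x)|\le1$, then $x=y$;
\item[] (C3) if $u,v\in B$, $Rvu$ and $u\bowtie v$, then $Ruv$ or $R(u)\sub R(v)$;
\item[] (C4) if $h$ is a hub and $v\in B\setminus\{h\}$, then $Rvh$ iff $v\bowtie h$.
\end{itemize}
For (C4), note that under (C1) a state $x\in B$ has at least two successors iff $R(x)\not\sub\{y\}$ for all $y\in B$.

\medskip
\noindent\textbf{Group D (Tile requirements):} Put
\[
\eta_c=\D\chi_c\wedge\bigwedge_{i\le K}\neg\D\mu_i,\qquad
\rho_c=\neg\D\mu_0\wedge\D\chi_c\wedge\bigwedge_{d\ne c}\neg\D\chi_d.
\]
Two tiles are \emph{near} if they are adjacent or have the same position. Let $\psi=\D\eta_{c_*}\wedge\B\alpha$, where $\alpha$ is the conjunction of:
\begin{itemize}
\item[] (D1) $\eta_c\to\D\neg\chi_c\wedge\B\B\neg\eta_c$, for all $c$;
\item[] (D2) $\eta_c\to\bigvee_{d\text{ follows }c}\D\bigl(\D\mu_{cd}\wedge\rho_d\wedge\D(\eta_d\wedge\D(\D\mu_{cd}\wedge\rho_c))\bigr)$, for non-final $c$;
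\item[] (D3) $\chi_c\to\neg\chi_d$, for $c\ne d$;
\item[] (D4) $\chi_c\to\neg\D\chi_d$, for all $c,d$ that do not match;
\item[] (D5) $\chi_c\to\D\mu_{de}$, whenever $d$ and $e$ are both near $c$.
\end{itemize}
Given a sequence $c_0,c_1,\dots$ of tiles, we write both $[n,n+1]$ and $[n+1,n]$ for the number of the pair $c_nc_{n+1}$.

\begin{lemma}\label{lem:C1}
If $\TM$ accepts, there is a finite frame with a state $s$ such that $\gamma_\pi$ holds at $\tup{s,s}$ and $\psi$ holds at $s$.
\end{lemma}

\begin{proof}
For each $n\le N$, take a \emph{block} $X_n$ consisting of states $h_n$, $x_n$, and $u_{n,n'}$ for each index $n'$ with $|n-n'|=1$. Add the markers, and a state $s$ that sees all other states. Put
\begin{align*}
R(h_n)&=X_n\setminus\{h_n\},\\
R(u_{n,n'})&=X_{n'}\cup\{o_{[n,n']}\},\\
R(x_n)&=\textstyle\bigcup_{m\sim n}X_m\cup\{o_0,o_{c_n}\}\cup\{o_{de}:d,e\text{ are near }c_n\}.
\end{align*}

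Within $B$, the formula $\chi_c$ holds exactly at the $x_n$ with $c_n=c$, and $\eta_c$ holds exactly at the $h_n$ with $c_n=c$. The state $u_{n,n'}$ satisfies $\rho_{c_{n'}}$. Each $h_n$ sees some $u_{n,n'}$, and it reaches $h_m$ in two steps only if $m\sim n$, in which case $c_m\ne c_n$. This gives (D1). For $n<N$, the states $u_{n,n+1}$, $h_{n+1}$, $u_{n+1,n}$ witness (D2) at $h_n$. The formulas (D3)--(D5) hold by the definition of $R(x_n)$. Thus $\psi$ holds at $s$.

Condition (C1) holds because no state sees $s$. Only markers have fewer than two successors, so (C2) holds. The states $x_n$ and $x_{n+1}$ see each other, and so do $u_{n,n'}$ and $u_{n',n}$. Hence every hub is some $h_n$. Each state of $B\setminus\{h_n\}$ sees all or none of $X_n$, which gives (C4).

For (C3), let $u,v\in B$ with $Rvu$, $u\bowtie v$ and not $Ruv$. If $u$ is a marker, then $|R(u)|\le1$, so $R(u)\sub R(v)$. Now let $u\in X_n$. No successor of $h_n$ sees a member of $X_n$, so $v\ne h_n$. Hence $v$ sees all of $X_n$, which settles the case $u=h_n$.

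In the remaining case, note that $v$ is $x_m$ or $u_{m,n}$ for some $m\sim n$. Since $u$ does not see $v\in X_m$, we must have $u=u_{n,n'}$ with $n'\ne m$. If $v=u_{m,n}$, then $\{m,n'\}=\{n-1,n+1\}$. As $c_{n-1}\ne c_n$, we get $[m,n]\ne[n,n']$, so $R(u)$ and $R(v)$ are disjoint, contrary to $u\bowtie v$. Thus $v=x_m$. The vector $P_{n'}-P_m$ is a non-zero sum of two elements of $\Delta$. By $(*)$, we have $n'\sim m$ iff $c_{n'}$ is near $c_m$. Since $c_n$ is near $c_m$, this means that $x_m$ sees the block $X_{n'}$ iff it sees $o_{[n,n']}$. So $v$ sees all or none of $R(u)$, and $u\bowtie v$ gives $R(u)\sub R(v)$.\qed
\end{proof}

\begin{lemma}\label{lem:C2}
If $\gamma_\pi$ holds at $\tup{s,s}$ and $\psi$ holds at $s$, then there is a thread.
\end{lemma}

\begin{proof}
By (C1), all states chosen below lie in $B$ and so satisfy $\alpha$. By (C2) and induction on $i$, at most one state of $B$ satisfies $\mu_i$. Hence any two states of $B$ that satisfy $\D\mu_i$ have a common successor.

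By (D1), a state $h\in B$ satisfying some $\eta_c$ is a hub. Call $\{h\}\cup R(h)$ its \emph{block}. We claim:
\begin{itemize}
\item[$(\dagger)$] If $v\in B$ satisfies $\D\mu_i$ for some $i\le K$ and sees a member of the block of $h$, then $v$ sees the whole block.
\end{itemize}
Indeed, $v\ne h$ by the definition of $\eta_c$. At least one of $Rvh$ and $v\bowtie h$ holds, so both do by (C4). As $h$ is a hub, it does not see $v$. So (C3) gives $R(h)\sub R(v)$.

Using $\D\eta_{c_*}$ and (D2), choose tiles $c_0=c_*,c_1,\dots$, each following the previous one and stopping if a final tile appears, together with states as follows:
\begin{itemize}
\item[$\bullet$] $h_n$ satisfies $\eta_{c_n}$, and $x_n\in R(h_n)$ satisfies $\chi_{c_n}$;
\item[$\bullet$] for indices with $|n-n'|=1$, the state $u_{n,n'}\in R(h_n)$ satisfies $\D\mu_{[n,n']}\wedge\rho_{c_{n'}}$;
\item[$\bullet$] $u_{n,n+1}$ sees $h_{n+1}$.
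\end{itemize}
These states need not be distinct. We derive further edges in four steps.

\smallskip
(1). \emph{The state $u_{n,n'}$ sees the whole block of $h_{n'}$.} For $n'=n+1$ this is $(\dagger)$. In particular, $u_{n,n+1}$ sees $u_{n+1,n}$. These two states have a common successor, since both satisfy $\D\mu_{[n,n+1]}$. The second satisfies $\D\chi_{c_n}$ and the first does not, because $c_n\ne c_{n+1}$. So the inclusion in (C3) fails, and $u_{n+1,n}$ sees $u_{n,n+1}$. By $(\dagger)$, it sees the whole block of $h_n$.

\smallskip
(2). \emph{If $Rx_mx_n$, then $c_m$ and $c_n$ match, and $Rx_nx_m$.} The tiles match by (D4), so they are distinct. Both states satisfy $\D\mu_0$, so $x_m\bowtie x_n$. The inclusion $R(x_n)\sub R(x_m)$ would make $\chi_{c_n}$ true at $x_m$, against (D3). So (C3) gives $Rx_nx_m$.

\smallskip
(3). \emph{The state $x_{n+1}$ sees $x_n$.} By (1), $u_{n,n+1}$ sees $x_{n+1}$. By (D5), both satisfy $\D\mu_{[n,n+1]}$. But $x_{n+1}$ satisfies $\D\mu_0$ and $u_{n,n+1}$ does not. By (C3), $x_{n+1}$ sees $u_{n,n+1}$, and by $(\dagger)$ it sees $x_n$.

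\smallskip
(4). \emph{If $Rx_mx_n$, $|n-n'|=1$, and $c_{n'}$ is adjacent to $c_m$, then $Rx_mx_{n'}$.} By $(\dagger)$, $x_m$ sees $u_{n,n'}$. By (2), $c_n$ is also adjacent to $c_m$, so (D5) gives $x_m\bowtie u_{n,n'}$. Since $c_m\ne c_{n'}$ and $u_{n,n'}$ satisfies $\rho_{c_{n'}}$, it does not see $x_m$. So (C3) gives $R(u_{n,n'})\sub R(x_m)$, and $x_{n'}\in R(u_{n,n'})$ by (1).

\smallskip
For $m<n$, put $m\link n$ iff $Rx_mx_n$. Steps (2) and (3) give (Th1) and (Th2). Step (4), together with the symmetry in (2), gives both cases of (Th3).\qed
\end{proof}

It remains to define $\psi'$. Take a variable $q_\beta$ for each subformula $\beta$ of $\eta_{c_*}\wedge\alpha$. Let $\beta^\circ$ result from $\beta$ by replacing its immediate subformulas with their variables, and put
\[
\hat\psi=\D q_{\eta_{c_*}}\wedge\B q_\alpha\wedge\bigwedge_\beta\B(q_\beta\eq\beta^\circ).
\]
Under (C1), induction on $\beta$ shows that the last conjunction makes $q_\beta$ and $\beta$ agree on $B$. So $\hat\psi$ implies $\psi$ at $s$. Conversely, if $\psi$ holds at $s$, then so does $\hat\psi$ when each $q_\beta$ has the extension of $\beta$. Since $\hat\psi$ has depth two, $\psi'=\hat\psi^{\word w}$ belongs to $\L_\omega({\downarrow}\pi)$. Lemmas \ref{lem:thread}, \ref{lem:C1} and \ref{lem:C2} now complete the proof of Theorem \ref{thm:undec}.

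\section{Decidability of the Remaining Fragments}\label{sec:dec}

Suppose first that $k$ and $\Pi$ are both finite. There are then finitely many atoms, and the modal depth is bounded. Taking full disjunctive normal forms at each depth, we can effectively rewrite every formula of $\L_k(\Pi)$ as an equivalent member of a fixed finite list. So a finite table decides each of the two problems. (The table depends on $k$ and $\Pi$, and we do not claim that it can be computed from them.) The next theorem therefore completes the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:dec}
Satisfiability and finite satisfiability are decidable for the formulas of $\L$ none of whose patterns has a critical subword.
\end{theorem}

Let $\mathcal{C}^2$ be relational first-order logic with equality, two variables $x,y$, and counting quantifiers. Its satisfiability and finite satisfiability problems are decidable \cite{GOR,PH}. We view a model as a structure with a binary predicate $R$ and unary predicates $P^l_i,P^r_i$.

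\begin{lemma}\label{lem:depthone}
From $\phi\in\L$ of modal depth at most one, one can compute $\delta_\phi(x,y)\in\mathcal{C}^2$ that defines the same set of pairs as $\phi$ in every model.
\end{lemma}

\begin{proof}
Atoms and Boolean connectives translate directly. By symmetry and disjunctive normal form, it remains to treat $\D(\lambda\wedge\lambda'\wedge I)$ and $\D(\lambda\wedge\lambda'\wedge\neg I)$. Here $\lambda$ and $\lambda'$ are conjunctions of left and right literals, respectively. Let $\lambda(y)$ and $\lambda'(y)$ be the corresponding quantifier-free formulas, and put $\xi=Rxy\wedge\lambda(y)$. The two translations are
\[
\lambda'(y)\wedge\xi\qquad\text{and}\qquad\lambda'(y)\wedge\bigl((\exists^{\ge2}y\,\xi)\vee(\neg\xi\wedge\exists y\,\xi)\bigr).
\]
The second is correct because a set has an element other than $y$ iff it has at least two elements, or it is non-empty and omits $y$.\qed
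\end{proof}

\begin{proof}[of Theorem \ref{thm:dec}]
Add unary predicates $S$ and $T$, required to be singletons $\{s\}$ and $\{t\}$. Let $\Lambda$ consist of the words $\word w^n$, $\word w^n\word b$, $\word w^n\word{bw}$ and $\word w^n\word{bb}$ for $n\ge0$. For $\phi$ with $\pat(\phi)\sub\Lambda$, define $\phi^*(x)\in\mathcal{C}^2$ by commuting with the Boolean connectives and putting
\begin{gather*}
(p^l_i)^*=P^l_ix,\qquad (p^r_i)^*=\exists y(Ty\wedge P^r_iy),\qquad I^*=Tx,\\
(\B\phi)^*=\forall y(Rxy\to\phi^*(y)),\qquad
(\bb\phi)^*=\forall y\bigl((\exists x(Tx\wedge Rxy))\to\delta_\phi(x,y)\bigr).
\end{gather*}
Here $\phi^*(y)$ is obtained by exchanging $x$ and $y$ throughout. In the last clause $\phi$ has depth at most one, so Lemma \ref{lem:depthone} applies. By induction, $\phi^*$ holds of a state $u$ iff $\M,u,t\md\phi$. Thus the sentence $\exists x(Sx\wedge\phi^*)$ expresses $\M,s,t\md\phi$. Mirror images of such formulas are treated symmetrically.

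A word that starts with $\word w$ and has no critical subword belongs to $\Lambda$. Hence every formula covered by the theorem is a Boolean combination of formulas with patterns in $\Lambda$ and mirror images of such formulas. We obtain, effectively, a $\mathcal{C}^2$-sentence that is satisfiable on exactly the same frames.\qed
\end{proof}

\begin{example}
The two problems in Theorem \ref{thm:dec} differ. The formula $I\wedge\B\bd(\bd I\wedge\bb I)\wedge\bd\bb\bot$ says that each $x\in B$ is the only successor of some $y\in B$, and that $B$ contains a dead end. It is satisfied with $B=\mathbb{N}$, $R(0)=\emptyset$ and $R(n+1)=\{n\}$. It has no finite model, because it yields an injection $B\to B$ that is not onto.
\end{example}

\section{Undecidability over Undirected Graphs}\label{sec:undirected}

Pursuit games are usually played on undirected graphs, whereas the frames in Section \ref{sec:undec} are directed. Threads give results in this setting too.

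\begin{theorem}\label{thm:undirected}
Restrict attention to models in which $R$ is symmetric and irreflexive.
\begin{enumerate}
\item For hereditary $\Pi$, the fragment $\L_\omega(\Pi)$ is inseparable if $\Pi$ contains a critical word. Otherwise its satisfiability and finite satisfiability problems are decidable.
\item The set of all variable-free formulas of $\L$ is inseparable.
\end{enumerate}
\end{theorem}

\begin{proof}
Symmetry and irreflexivity are expressible in $\mathcal{C}^2$, so decidability follows from the proof of Theorem \ref{thm:dec}. For the other claims, consider these conditions on sets $Z_c$ of vertices, indexed by tiles:
\begin{itemize}
\item[] (U1) $Z_{c_*}\ne\emptyset$, and for non-final $c$, each vertex in $Z_c$ has a neighbour in some $Z_d$ such that $d$ follows $c$;
\item[] (U2) if $c,d$ do not match, no edge joins $Z_c$ and $Z_d$;
\item[] (U3) if $c,d$ are adjacent, and $x\in Z_c$ and $y\in Z_d$ have a common neighbour in $\bigcup_eZ_e$, then $Rxy$.
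\end{itemize}
They yield a thread: choose a walk with $x_n\in Z_{c_n}$ by (U1), and put $m\link n$ iff $Rx_mx_n$. If $\TM$ accepts, let $\Gamma$ be the graph on $s,x_0,\dots,x_N$ in which $s$ is joined to every $x_n$, and $x_m$ is joined to $x_n$ iff $m\sim n$. By $(*)$, the conditions hold in $\Gamma$ with $Z_c=\{x_n:c_n=c\}$.

\smallskip
(1). We may assume that the critical word $\pi$ starts with $\word{wb}$. Put $q^l=\bigvee_cp^l_c$ and $q^r=\bigvee_cp^r_c$, and choose $\epsilon_1,\epsilon_2$ as follows:
\[
\begin{array}{c|c@{\quad}c@{\quad}c@{\quad}c}
\pi & \word{wbww} & \word{wbwb} & \word{wbbw} & \word{wbbb}\\ \hline
\epsilon_1 & \D I & \D I & \bd I & \bd I\\
\epsilon_2 & \D(q^l\wedge\D I) & \D(q^l\wedge\bd I) & \bd(q^r\wedge\D I) & \bd(q^r\wedge\bd I)
\end{array}
\]
Let $\Phi$ be the conjunction of the following formulas, with $c,d$ ranging as in (U1), (U2) and (U3), respectively:
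\begin{gather*}
\D p^l_{c_*}\wedge\B\bigl(p^l_c\to\bd(\epsilon_1\wedge\textstyle\bigvee_{d\text{ follows }c}p^r_d)\bigr),\\
\B\bb(p^l_c\wedge p^r_d\to\neg\epsilon_1),\qquad
\B\bb(p^l_c\wedge p^r_d\wedge\epsilon_2\to\epsilon_1).
\end{gather*}
The formula $I\wedge\B\bb(I\to\bigwedge_c(p^l_c\eq p^r_c))\wedge\Phi$ lies in $\L_\omega({\downarrow}\pi)$. It implies (U1)--(U3) for $Z_c=B\cap V(p^l_c)$. If $\TM$ accepts, it holds at $\tup{s,s}$ in $\Gamma$ with $V(p^l_c)=V(p^r_c)=Z_c$. By Lemma \ref{lem:thread}, it tests $\TM$.

\smallskip
(2). Write $\D^{\le n}\phi$ for $\bigvee_{i\le n}\D^i\phi$, and likewise for $\bd$. The formula $\beta=I\wedge\B^{K+2}\bd^{\le K+1}I$ says that the players start at one vertex $s$, and that the connected component $C$ of $s$ lies within distance $K+1$ of $s$. On $C\times C$, the operators $\mathsf{E}^l=\D^{\le2K+2}$ and $\mathsf{E}^r=\bd^{\le2K+2}$ are then existential quantifiers over $C$ for the two coordinates. Define
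\[
\nu_0=\bot,\qquad\nu_{i+1}=\mathsf{E}^r\B(I\vee\nu_i),\qquad\zeta_c=\neg\nu_K\wedge\D(\nu_c\wedge\neg\nu_{c-1}).
\]
By induction, the truth of $\nu_i$ at $\tup{x,y}\in C\times C$ depends only on $x$, and $\nu_{i+1}$ says that at most one neighbour of $x$ fails $\nu_i$. So $\zeta_c$ says that $x$ belongs to a certain set $Z_c\sub C$, and its mirror image $\bar\zeta_c$ says that $y$ belongs to the same set.

Take $\Phi$ for $\pi=\word{wbww}$. Replace the modalities outside $\epsilon_1,\epsilon_2$ by $\mathsf{E}^l$, $\mathsf{E}^r$ and their duals, and then replace $p^l_c,p^r_c$ by $\zeta_c,\bar\zeta_c$. In the presence of $\beta$, the resulting variable-free formula $\Phi'$ expresses exactly (U1)--(U3) for these sets $Z_c$. So $\beta\wedge\Phi'$ is unsatisfiable if $\TM$ rejects.

If $\TM$ accepts, attach to each $x_n$ in $\Gamma$ a pendant path whose number of new vertices is the number of the tile $c_n$. Then $\beta$ holds at $\tup{s,s}$. Every vertex of $\Gamma$ has at least two neighbours in $\Gamma$, so by induction none satisfies any $\nu_i$. Another induction shows that the $j$th vertex of a pendant path, counted from its free end, satisfies $\nu_i$ iff $j\le i$. Hence $Z_c=\{x_n:c_n=c\}$, and $\Phi'$ holds. Thus $\beta\wedge\Phi'$ tests $\TM$.\qed
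\end{proof}

\section{Conclusion}\label{sec:conclusion}

{\em Summary}\; We have strengthened the undecidability theorem of Chen and Li \cite{CL} to a classification of all fragments $\L_k(\Pi)$ with $\Pi$ hereditary, for both satisfiability and finite satisfiability. Apart from the case where $k$ and $\Pi$ are both finite, the eight critical words are the only obstacles to decidability. Over undirected graphs, the classification holds for $k=\omega$, and the full variable-free language is undecidable.

\vspace{2mm}

\noindent{\em Related Work}\; The closest results are those of \cite{Li2021,Li2023,CL}. Hampson, Kikot and Kurucz \cite{HKK} proved that $\mathsf{K\times K}$ with a diagonal constant is undecidable, also over finite products and over squares of a single frame. Their variables denote arbitrary sets of pairs, which $\LHS$ does not allow. Without variables this difference disappears, so Theorem \ref{thm:undec} also shows that the variable-free fragment of their logic of squares is undecidable. The closure formula $\B\B\bd I$ in (C1) occurs in both \cite{HKK} and \cite{CL}.

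Holding one player still resembles naming a state in hybrid logic. There, Marx \cite{Marx} proved undecidability with a single bound name, and Gor\'in and Schr\"oder \cite{GS} obtained decidability by limiting the modal distance between binding that name and using it. Hoffmann \cite{Hoffmann} proved undecidability of a memory logic without propositional variables. For ordinary modal logics, bounds on variables and depth were studied by Halpern \cite{Halpern}, and variable-free fragments by Chagrov and Rybakov \cite{CR}. Two further devices used above are standard: enumerating the grid along its diagonals (e.g., \cite{MR}), and recognizing directions from coordinates modulo a constant (e.g., \cite{HS}).

\vspace{2mm}

\noindent{\em Further Directions}\; We have not determined the exact complexity of the fragment in Theorem \ref{thm:dec}, nor classified the fragments with finitely many variables over undirected graphs. One could also refine move patterns by distinguishing boxes from diamonds in negation normal form. This would give a closer analogue of the prefix classes of first-order logic \cite{BGG}.

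\appendix

\section*{Appendix A: Proof of Proposition \ref{prop:array}}

\begin{proof}
Let $\TM$ work on a two-way infinite tape, starting at square $0$, and let it repeat its configuration after halting. The \emph{content} $\sigma_t(z)$ of square $z$ at time $t$ is its tape symbol, together with the state if the head is there. Then $\sigma_t(z)$ is a plain blank for $|z|>t$. Also, $\sigma_{t+1}(z)$ is obtained from $\sigma_t(z-1),\sigma_t(z),\sigma_t(z+1)$ by a local rule computable from $\TM$.

Let $Q$ be the disjoint union of the set of possible contents and the set of pairs of contents. Let $Q_+$ and $Q_-$ consist of the single contents carrying the accepting and the rejecting state, respectively. Put $F(\#,\#)=\sigma_0(0)$. If exactly one argument of $F$ is $\#$, read it as a blank when the other argument is a content, and as a pair of blanks when the other is a pair. On two contents, $F$ returns their pair. On pairs $(e_1,e_2)$ and $(e_3,e_4)$, it returns the result of the local rule on $e_1,e_2,e_4$. Induction on $i+j$ gives
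\[
a(i,j)=
\begin{cases}
\sigma_t\bigl(\tfrac{i-j}{2}\bigr) & \text{if } i+j=2t,\\[1mm]
\bigl(\sigma_t\bigl(\tfrac{i-j-1}{2}\bigr),\sigma_t\bigl(\tfrac{i-j+1}{2}\bigr)\bigr) & \text{if } i+j=2t+1.
\end{cases}
\]
At a boundary cell other than the origin, the argument $\#$ stands only for contents $\sigma_t(z)$ with $|z|>t$, which are indeed blank. Thus the single contents among the values of $a$ are exactly the $\sigma_t(z)$ with $|z|\le t$, and the proposition follows.\qed
\end{proof}

\end{document}
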